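# A Faster Log-Barrier Algorithm for Sparse Semidefinite Programs Based on Sampled Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Burer, Monteiro and Zhang proved that a log-barrier algorithm with a gradient-based inner iteration converges on every semidefinite program with linearly independent constraints and strictly feasible primal and dual problems. They gave no rate. Under the same assumptions, and starting from any strictly feasible dual point, we equip their outer loop with a randomized inner iteration that uses Newton systems only occasionally, mainly as preconditioners. For matrices of order $n$ and any $1\le r\le n$, each digit of accuracy costs $\tilde O(\sqrt{n/r})$ Newton systems and $\tilde O(\sqrt{nr})$ inexpensive gradient steps in expectation. If the $m$ constraint matrices have $O(n+m)$ nonzeros in total, the expected number of real arithmetic operations per digit is $\sqrt n\,(n+m)^{\gamma+o(1)}$. Here $\gamma=\max\{\omega-\alpha/2,\,1+\omega/2\}$, and $\omega$ and $\alpha$ are the exponent and dual exponent of matrix multiplication. Unless $\omega=2$, this improves on the bound $\sqrt n\,(n+m)^{\omega+o(1)}$ for Newton-based path following.

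**Keywords:** semidefinite programming, log-barrier method, stochastic gradients, arithmetic complexity.

**AMS subject classification:** 90C22, 90C51, 90C06, 68W20.

## 1 Introduction

Path-following methods for semidefinite programming (SDP) need $O(\sqrt n)$ iterations per digit of accuracy, where $n$ is the order of the matrix variable. Each iteration forms and factors a Newton system, which is usually dense even when the data are sparse. It is natural to ask whether cheaper gradient steps can do this work.

Burer, Monteiro and Zhang [5] proposed such a method for SDPs with $m$ equality constraints and $n$ diagonal inequalities. They parametrized the dual slack matrix by the diagonal of its Cholesky factor and minimized the log-barrier function by a gradient method. Assuming strict feasibility and linear independence, they proved that the iterates are bounded and that their accumulation points are optimal [5, Theorem 3.3 and Section 3.3]. Their theorem does not bound the work, and their primal estimates are guaranteed to be feasible only in the limit.

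Many first-order methods have been analyzed since. Those of Lee and Padmanabhan [15] and of Jambulapati and Tian [13] take nearly linear time, but their cost is polynomial in the reciprocal of the accuracy. Ding and Yang [6] obtain linear convergence under strict complementarity. Write $M=n+m$. Cutting-plane methods [16] and Vladu's gradient-oracle barrier method [24] depend only logarithmically on the accuracy, but their bounds for SDP are at least of order $M^3$.

For Newton-based methods, we list costs per digit and omit subpolynomial factors. Jiang, Kathuria, Lee, Padmanabhan and Song [14] obtain $\sqrt n(Mn^2+M^\omega)$. Huang, Jiang, Song, Tao and Zhang [11] obtain $\sqrt n(M^2+n^4)+M^\omega+n^{2\omega}$. The recent preprints [22, 25] improve on [14]. To our knowledge their bounds concern dense constraint matrices, which take $mn^2$ operations to read. If the constraint matrices have $O(M)$ nonzeros in total, the Newton system can be assembled entry by entry [8], and classical path following costs $\sqrt n\,M^\omega$. For $m=\Theta(n)$ this is $n^{\omega+1/2}$, the best bound we know for that class. A preprint [3] announces a bound of order $n^\omega$ for the maxcut relaxation alone. We have not verified it, and it does not cover general sparse constraints.

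In this paper we turn the convergence theorem for the log-barrier algorithm into a complexity theorem (Theorem 4.3). It holds under the assumptions of [5], and every primal estimate is strictly feasible. With $O(M)$ nonzeros in the constraint matrices, the expected cost per digit in real arithmetic is
$$\sqrt n\,M^{\gamma+o(1)},\qquad \gamma=\max\{\omega-\alpha/2,\ 1+\omega/2\}.$$
The values $\omega<2.372$ and $\alpha>0.32$ from [23] give $\gamma<2.212$. With these values, our bound is below all the general bounds just listed for $n\le m\le n^{1.9}$. For $m=\Theta(n)$ the exponent of $n$ falls from $2.872$ to $2.712$. A better bound on $\omega$ lowers both exponents, and a gain remains whenever $\omega>2$.

We keep the outer loop and the barrier subproblems of [5], but we change the inner iteration and its stopping test. Our inner iteration works in the original dual variables, and it does use some Newton systems. It rests on two facts. First, a rough solution of an auxiliary problem in a fixed metric shrinks a measure of distance to the next center by a constant factor. Second, the nonlinear part of the auxiliary gradient is a positive semidefinite matrix whose trace is controlled by that distance, so a few Gaussian vectors estimate it well.

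Several ingredients are borrowed. Preconditioned gradient steps inside a path-following method go back to Nesterov and Nemirovskii [18, Chapter 8] for linear and quadratic programming; see also Renegar [21] and the recent recentering scheme for linear programs in [26]. Our measure of distance is used by Permenter [20], and inverse-power barriers by Peng, Roos and Terlaky [19]. Gaussian sketches of matrix gradients appear in Arora and Kale [2]. We also use accelerated stochastic approximation [9], recursive regularization [1, 7] and randomized range finding [10].

Section 2 states the problem and collects preliminary results. Section 3 develops the inner iteration. Section 4 presents the algorithm and the main theorem. Section 5 treats sparse problems, and Section 6 discusses limitations.

### 1.1 Notation and terminology

The space of symmetric $n\times n$ matrices is $\mathcal S^n$, with inner product $A\bullet B=\operatorname{tr}(AB)$ and norm $\|\cdot\|_F$. The operator norm is $\|\cdot\|$, the direct sum is $\oplus$, and $e$ is the vector of all ones. The symbol $\tilde O$ hides powers of $\log 2n$.

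We count exact arithmetic operations on real numbers, including comparisons, square roots and standard Gaussian draws. Let $\mathrm{MM}(r)$ bound the cost of a matrix product whose three dimensions are at most $n,n,r$ in some order. Inverses and Cholesky factors of $r\times r$ matrices, and orthonormal bases for the ranges of $n\times r$ matrices, reduce to such products [4, 12]. We let $\mathrm{MM}(r)$ cover them too. Enlarging the dimensions by a factor $\tilde O(1)$ changes these costs by a factor $\tilde O(1)$. The exponents $\omega$ and $\alpha$ satisfy $\mathrm{MM}(n)=n^{\omega+o(1)}$ and $\mathrm{MM}(n^\alpha)=n^{2+o(1)}$.

## 2 The SDP Problem and Preliminary Results

### 2.1 The problem and its barrier function

As in [5], we consider
$$\max\{C\bullet X:\ \operatorname{diag}(X)\ge d,\ \mathcal A(X)=b,\ X\succeq0\},\tag{P}$$
$$\min\{d^Tz+b^Ty:\ \operatorname{Diag}(z)+\mathcal A^*(y)-C\succeq0,\ z\le0\},\tag{D}$$
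where $\mathcal A(X)=(A_k\bullet X)_{k=1}^m$. The choice $d=0$ gives the standard form.

**Assumption 1:** Both (P) and (D) are strictly feasible.

**Assumption 2:** The matrices $A_1,\dots,A_m$ are linearly independent.

Put $u=(z,y)\in\mathbb R^M$, $c=(d,b)$ and
$$S(u)=\big(\operatorname{Diag}(z)+\mathcal A^*(y)-C\big)\oplus\operatorname{Diag}(-z).\tag{1}$$
Let $\mathcal B^*$ be the linear part of $S$. It is injective by Assumption 2. A matrix $\hat X=X\oplus\operatorname{Diag}(\lambda)\succ0$ satisfies $\mathcal B(\hat X)=c$ exactly when $X$ is strictly feasible for (P) and $\lambda=\operatorname{diag}(X)-d$. The duality gap is then $\hat X\bullet S(u)$.

For $\ell\in\mathbb R^M$ and $S(u)\succ0$, define the barrier function and its Newton decrement by
$$\varphi_\ell(u)=\ell^Tu-\log\det S(u),\qquad \delta_\ell(u)=\big(\nabla\varphi_\ell(u)^TH(u)^{-1}\nabla\varphi_\ell(u)\big)^{1/2},$$
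where $H=\nabla^2\varphi_\ell$. Up to scaling and a change of variables, minimizing $\varphi_{c/\mu}$ is the subproblem $(NLD_\mu)$ of [5]. It has a unique solution for each $\mu>0$.

We use the following standard fact [17, Section 4.1.5]. If $\delta=\delta_\ell(u)$, the damped Newton step $u^+=u-(1+\delta)^{-1}H(u)^{-1}\nabla\varphi_\ell(u)$ satisfies
$$S(u^+)\succ0,\qquad \varphi_\ell(u^+)\le\varphi_\ell(u)-\delta+\log(1+\delta),\qquad\delta_\ell(u^+)\le2\delta^2.\tag{2}$$

A *Newton system* at $u$ consists of the Cholesky factor of $S(u)$, its inverse, the gradient, $H(u)$ and $H(u)^{-1}$. Let $T_A$ bound the cost of evaluating $\mathcal A$ and $\mathcal A^*$. Let $T_N\ge T_A+M^2+\mathrm{MM}(n)$ bound the cost of computing a Newton system.

During initialization we append one scalar block to (1). We therefore write $N\le3n$ for the order of $S(u)$. Lemmas 2.2 and 2.3, Section 3 and Lemma 4.1 apply to both versions.

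### 2.2 The choice of coordinates

In [5], $z$ is replaced by the diagonal $w$ of the Cholesky factor of the first block of (1). The next example explains why we do not take gradient steps in $w$.

**Proposition 2.1** *For each $n$ there is a strictly feasible point of a problem (D) at which $w=e$, the first block of (1) has condition number at most $7^4$, and $|\partial z_n/\partial w_1|\ge2^n$.*

**Proof.** Let $Z$ be the lower shift matrix and $L=(I+\frac34Z)^{-2}$. Choose $C$ so that the first block equals $LL^T$ at $z=-e$, $y=0$. The singular values of $I+\frac34Z$ lie in $[\frac14,\frac74]$, which gives the bound on the condition number.

Differentiating the factorization with $y$ fixed gives $2\,dw_i=\sum_j(L^{-1})_{ij}^2\,dz_j$. The matrix of this system is
$$I+\tfrac94Z+\tfrac{81}{256}Z^2=(I+a_+Z)(I+a_-Z),\qquad a_\pm=\tfrac9{16}(2\pm\sqrt3).$$
Since $a_+>2$ and $a_->0$, the $(n,1)$ entry of its inverse has modulus at least $2^{n-1}$. ∎

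We use the Cholesky factor only for scaling. Fix $u$ with $S(u)=LL^T\succ0$, and put
$$E(h)=L^{-1}\mathcal B^*(h)L^{-T},\qquad\mathcal E=\{E(h):h\in\mathbb R^M\}.$$
Then $\|E(h)\|_F^2=h^TH(u)h$. Elements of $\mathcal E$ are stored through their coefficient vectors $h$. The orthogonal projection $\Pi(W)$ of $W\in\mathcal S^N$ onto $\mathcal E$ has coefficient vector
$$H(u)^{-1}\mathcal B(L^{-T}WL^{-1}).\tag{3}$$
The scaled gradient $G=E(H(u)^{-1}\nabla\varphi_\ell(u))$ satisfies
$$G\bullet E(h)=\ell^Th-\operatorname{tr}E(h),\qquad\|G\|_F=\delta_\ell(u).\tag{4}$$

### 2.3 The distance to a center and the primal estimate

Suppose that $\varphi_\ell$ has a minimizer $u_*$, and let $Y_*=L^{-1}S(u_*)L^{-T}=I+E(u_*-u)$. The optimality condition $\ell=\mathcal B(S(u_*)^{-1})$ gives
$$\ell^Th=Y_*^{-1}\bullet E(h),\qquad G=\Pi(Y_*^{-1}-I).\tag{5}$$
We measure the distance from $u$ to $u_*$ by
$$D_\ell(u)=\nabla\varphi_\ell(u)^T(u-u_*)=\operatorname{tr}(Y_*+Y_*^{-1}-2I).$$

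**Lemma 2.2** *Let $D=D_\ell(u)$. Then $\varphi_\ell(u)-\varphi_\ell(u_*)\le D$. Moreover, for $W=Y_*$ and for $W=Y_*^{-1}$,*
$$\|W-I\|_F\le D+\sqrt D,\qquad\operatorname{tr}(W-I)\ge-\sqrt{ND}.$$

**Proof.** The first claim follows from convexity. Let $j(t)=(t-1)^2/t=j(1/t)$, so that $D$ is the sum of $j$ over the eigenvalues of $W$. From $(t-1)^2\le j(t)(1+|t-1|)$ we get $|t-1|\le j(t)+\sqrt{j(t)}$. Also $1-t\le\sqrt{j(t)}$. The triangle and Cauchy–Schwarz inequalities finish the proof. ∎

**Lemma 2.3** *Suppose that $\varphi_\ell$ has a minimizer and that $\delta_{\sigma\ell}(u)\le\frac14$, where $|1-\sigma|\le\theta\le\frac12$. Then $D_\ell(u)\le(4\theta\sqrt N+1)^2$.*

**Proof.** Put $D=D_\ell(u)$, $a_1=\operatorname{tr}(Y_*-I)$ and $a_2=\operatorname{tr}(Y_*^{-1}-I)$, so that $a_1+a_2=D$. By (5) and Lemma 2.2,
$$a_1+\sigma a_2=\nabla\varphi_{\sigma\ell}(u)^T(u-u_*)\le\tfrac14(D+\sqrt D).$$
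The left side equals both $\sigma D+(1-\sigma)a_1$ and $D+(\sigma-1)a_2$. Use the first form if $\sigma\le1$ and the second otherwise. By Lemma 2.2, the left side is at least $D/2-\theta\sqrt{ND}$. Rearranging gives the claim. ∎

The following primal estimate is standard.

**Lemma 2.4** *Let $S$ be given by (1), and suppose that $\ell=c/\mu$ and $\delta_\ell(u)\le\frac14$. Then the leading block of $\hat X=\mu L^{-T}(I+G)L^{-1}$ is strictly feasible for (P), and the duality gap is at most $3n\mu$.*

**Proof.** The matrix $\hat X$ has the block structure of (1). By (4), it is positive definite and satisfies $\mathcal B(\hat X)=c$. The gap is $\mu\operatorname{tr}(I+G)\le\mu(2n+\sqrt{2n}/4)$. ∎

## 3 A Gradient Method for the Barrier Subproblem

Throughout this section $u$ and $\ell$ are fixed, $\varphi_\ell$ has a minimizer, and the Newton system at $u$ is available. We are given a number $\rho$ with
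$$\max\{1,D_\ell(u)\}\le\rho\le20r,\qquad 1\le r\le n.$$
We shall find $h$ with $D_\ell(u+h)\le\frac34\rho$ in $\tilde O(\rho)$ gradient steps.

Let $p$ be the smallest even integer exceeding $c_0\log2n$, where $c_0$ is a sufficiently large absolute constant. Thus $p$ exceeds each absolute constant below, and $2^p$ exceeds each of the finitely many polynomials in $n$ and $p$ that occur.

### 3.1 An auxiliary function

Define
$$\psi(t)=t-1-\log t+\frac{(4t)^{1-p}}{4(p-1)},\qquad g(E)=\tfrac12G\bullet E+\operatorname{tr}\psi(I+E)$$
for $E\in\mathcal E$ with $I+E\succ0$, and set $g=+\infty$ elsewhere. The function $g$ is convex. Writing $Y=I+E$, its gradient in $\mathcal E$ is
$$\nabla g(E)=\tfrac12G+\Pi\big(I-Y^{-1}-(4Y)^{-p}\big)=\tfrac12G+E-\Pi(R(E)),\tag{6}$$
where
$$R(E)=EY^{-1}E+(4Y)^{-p}\succeq0.$$
We minimize $g$ over the ball $\mathcal K=\{E\in\mathcal E:\|E\|_F\le\rho\}$.

**Lemma 3.1** *Suppose that $E=E(h)$ satisfies $I+E\succ0$ and*
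$$\nabla g(E)\bullet(E-E')\le\rho/16\quad\text{for all }E'\in\mathcal K.\tag{7}$$
*Then $D_\ell(u+h)\le\frac34\rho$.*

**Proof.** Put $D=D_\ell(u)$ and
$$a_1=(Y_*^{-1}-I)\bullet E,\qquad a_2=(I-Y^{-1})\bullet E\ge0,\qquad a_3=(I-Y^{-1})\bullet(Y_*-I).$$
Since $(Y_*^{-1}-I)\bullet(Y_*-I)=-D$, we have
$$D_\ell(u+h)=(Y_*^{-1}-Y^{-1})\bullet(Y-Y_*)=D+a_1+a_2-a_3.$$
By Lemma 2.2, the matrix $E'=(Y_*-I)/2$ lies in $\mathcal K$. Twice inequality (7) for this $E'$ reads
$$\tfrac12D+a_1+2a_2-a_3\le\tfrac18\rho+(4Y)^{-p}\bullet(2Y-I-Y_*).$$
We have $Y_*\succ0$, and $(4t)^{-p}(2t-1)\le2^{-p}$ for all $t>0$. The last term is therefore at most $N2^{-p}\le\rho/8$. Hence $D_\ell(u+h)\le D/2+\rho/4$. ∎

By (4) and Lemma 2.2,
$$G\bullet E+\operatorname{tr}E-\log\det Y=\varphi_\ell(u+h)-\varphi_\ell(u)\ge-\rho.$$
Consequently
$$g(E)\ge\tfrac12\operatorname{tr}\psi(I+E)-\tfrac12\rho\ge-\tfrac12\rho.\tag{8}$$
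Note also that $g(0)\le\frac18$.

Let $\mathcal U$ be the set of points of $\mathcal E$ within Frobenius distance $1/(16p)$ of the level set $\{E\in\mathcal E:\operatorname{tr}\psi(I+E)\le p^4\rho\}$. The set $\mathcal U$ is convex and contains $0$.

**Lemma 3.2** *For $E\in\mathcal U$ we have $I+E\succeq I/9$ and $\operatorname{tr}R(E)\le p^6\rho$. On $\mathcal U$, the gradient $\nabla g$ is Lipschitz with constant $\Lambda=p^7\rho$.*

**Proof.** Let $t_i$ be the ordered eigenvalues of $I+E$. Let $s_i$ be those of $I+E_0$, where $E_0$ is a point of the level set within distance $1/(16p)$ of $E$. Then $\sum_i(4s_i)^{1-p}\le4p^5\rho\le2^{p-1}$, so $s_i\ge\frac18$. Weyl's inequality gives $t_i\ge s_i(1-\frac1{2p})\ge\frac19$, and hence
$$\sum_i(4t_i)^{1-p}\le8p^5\rho.\tag{9}$$

On $[\frac19,\infty)$ we have $(t-1)^2/t=O(t-1-\log t)$, and the function $\sqrt t-1/\sqrt t$ is Lipschitz there. The Hoffman–Wielandt inequality gives $\sum_i(t_i-s_i)^2\le1$. It follows that $\sum_i(t_i-1)^2/t_i=O(p^4\rho)$. Together with (9), this bounds $\operatorname{tr}R(E)$.

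The eigenvalues of the Hessian of $\operatorname{tr}\psi(\cdot)$ at $I+E$ are divided differences of $\psi'$ at the $t_i$. Since $\psi''(t)=t^{-2}+4p(4t)^{-p-1}$ is decreasing, they are at most $\psi''(\min_it_i)$. By (9), this is $O(p^6\rho)$. ∎

### 3.2 Sampling the gradient

Computing $R(E)$ exactly would require products of $N\times N$ matrices. We sample it instead, using the following result [10, Corollary 10.9]. Let $E$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$. Let $\Gamma$ be an $N\times2q$ standard Gaussian matrix with $4\le q\le N/2$, and let $P$ be the orthogonal projector onto the range of $E\Gamma$. Then, for an absolute constant $c_1$ and with probability at least $1-6e^{-q}$,
$$\|(I-P)E\|\le c_1\Big(\sigma_{q+1}+\Big(q^{-1}\sum_{i>q}\sigma_i^2\Big)^{1/2}\Big).\tag{10}$$

Put $q=\lceil2p^6\rho\rceil$ and $T_G(r)=T_A+M^2+\mathrm{MM}(r)$.

**Lemma 3.3** *There is a randomized procedure of cost $\tilde O(T_G(r))$ with the following property. Given $E\in\mathcal K\cap\mathcal U$, it returns $\nabla g(E)+\xi\in\mathcal E$, where, conditionally on an event of probability at least $1-6e^{-q}$,*
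$$\|\mathbb E\xi\|_F\le4^{-p},\qquad\mathbb E\|\xi\|_F^2\le\rho/p^2.\tag{11}$$

**Proof.** We first precondition $Y=I+E$. By Lemma 3.2, its eigenvalues satisfy $\sum_i(t_i-1)^2/t_i\le q/2$. So at most $q$ singular values of $E$ exceed $1$, and the squares of the others sum to at most $q$. By (10), we have $\|(I-P)E\|\le2c_1$ with the stated probability. (If $2q>N$, take $P=I$.) Fix such a $P$, and write $P=UU^T$ with $U^TU=I$.

The matrix $Y_0=I+PEP$ satisfies $\|Y-Y_0\|\le4c_1$. Both $Y$ and $Y_0$ are at least $I/9$. Hence $c_2^{-1}Y_0\preceq Y\preceq c_2Y_0$, where $c_2=1+36c_1$. Compute a Cholesky factorization $U^TYU=KK^T$ and put
$$F=I-P+UK^{-T}U^T.$$
Then $F^TY_0F=I$, so $Z=F^TYF$ has its spectrum in $[c_2^{-1},c_2]$.

Let $\eta=2^{-5p}$. Truncating the Taylor series of $t^{-1/2}$ at $c_2$ gives a polynomial $\pi$ of degree $O(p)$ with $|t\pi(t)^2-1|\le\eta$ on this interval. Put $W=F\pi(Z)^2F^T$. Since $FZ^{-1}F^T=Y^{-1}$, we have $\|W-Y^{-1}\|\le9\eta$.

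For independent standard Gaussian vectors $\zeta$ and $\zeta'$, the vector
$$x=EF\pi(Z)\zeta+(W/4)^{p/2}\zeta'$$
is Gaussian with covariance $\tilde R=EWE+(W/4)^p$. Moreover,
$$\|\tilde R-R(E)\|_F\le9\eta\rho^2+\sqrt N\,p\,(5/2)^p\eta\le4^{-p}.$$
Let $\hat R$ be the average of $k=\lceil p^{15}\rho\rceil$ independent copies of $xx^T$, and return $\frac12G+E-\Pi(\hat R)$. The bound on the bias follows from (6). The Gaussian fourth-moment formula gives
$$\mathbb E\|xx^T-\tilde R\|_F^2=(\operatorname{tr}\tilde R)^2+\|\tilde R\|_F^2\le2(p^6\rho+1)^2.$$
Therefore $\mathbb E\|\xi\|_F^2\le2(p^6\rho+1)^2/k+16^{-p}\le\rho/p^2$.

The matrices $E$, $F$, $Z$ and $W$ are never formed. We form $\mathcal B^*(h)$ once, and we apply $E=L^{-1}\mathcal B^*(h)L^{-T}$ to a block of $\tilde O(r)$ vectors by three products. All samples together need $O(p^2)$ block products. Finally, (3) is evaluated by multiplying the sample block by $L^{-T}$, forming its outer product, and applying $\mathcal B$ and $H(u)^{-1}$. ∎

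### 3.3 Minimizing the auxiliary function

Condition (7) concerns the gradient of $g$, so a rough bound on the objective value is not enough. We reach it through $p$ increasingly regularized problems. Put
$$\tau=\frac1{p^5\rho},\qquad\lambda_j=\frac{2^j}{p\rho},\qquad\kappa_j=\lambda_1+\dots+\lambda_j.$$

**Accelerated Gradient (AG) Procedure:**

Set $E_0=0$. For $j=1,\dots,p$:

1. Let $Q_j(\cdot)=\sum_{i\le j}\frac{\lambda_i}2\|\cdot-E_{i-1}\|_F^2$, and set $E=V=E_{j-1}$.
2. Repeat the following *gradient step* $q$ times. Obtain an estimate $\hat g$ of $\nabla g((1-\tau)E+\tau V)$ from Lemma 3.3, and replace $(V,E)$ by
$$V^+=\arg\min_{V'\in\mathcal K}\Big\{\tau\,\hat g\bullet V'+\tau Q_j(V')+\tfrac{(1-\tau)\kappa_j}2\|V'-V\|_F^2\Big\},\qquad E^+=(1-\tau)E+\tau V^+.$$
3. Set $E_j=E$.

Return $E_p$.

The point $V^+$ is the radial projection onto $\mathcal K$ of an explicit linear combination. A gradient step therefore costs $\tilde O(T_G(r))$.

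Let $f_j=g+Q_j$ and $f_0=g$, and let $E_j^*$ minimize $f_j$ over $\mathcal K$. Call stage $j$ *successful* if
$$f_j(E_j)-f_j(E_j^*)\le\frac1{2p^4\lambda_j}.\tag{12}$$
Since $f_i(E_i^*)\le f_i(E_{i-1})=f_{i-1}(E_{i-1})$, success of stages $1,\dots,j$ implies
$$f_j(E_j)\le g(0)+\sum_{i\le j}\frac1{2p^4\lambda_i}\le\frac\rho2.\tag{13}$$

**Lemma 3.4** *Suppose that the stages before $j$ were successful. Suppose also that every estimate at a point of $\mathcal K\cap\mathcal U$ satisfies (11) conditionally on the past. Then stage $j$ is successful, and queries only such points, with probability at least $1-9/p^3$.*

**Proof.** Write $f$, $Q$, $\kappa$, $\lambda$ and $E^*$ for the quantities of stage $j$, and define
$$\Phi=f(E)-f(E^*)+\tfrac\kappa2\|V-E^*\|_F^2.$$
By (8) and (13), we have $-\rho/2\le f(E^*)\le f(E_{j-1})\le\rho/2$. Strong convexity then gives $\Phi_0\le2\rho$.

Suppose that $\Phi\le p^3\rho$ at the start of a step. By (8), $\operatorname{tr}\psi(I+E)\le p^4\rho$. The query point $\tilde E$ and the new point $E^+$ lie in $\mathcal K$, within distance $2\tau\rho$ of $E$. So both are in $\mathcal U$. Since $E^+-\tilde E=\tau(V^+-V)$, smoothness and convexity give
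$$f(E^+)\le(1-\tau)f(E)+\tau\big[g(E^*)+\nabla g(\tilde E)\bullet(V^+-E^*)+Q(V^+)\big]+\tfrac{\Lambda\tau^2}2\|V^+-V\|_F^2.$$
The function defining $V^+$ is $\kappa$-strongly convex, so
$$\tau\big[\hat g\bullet(V^+-E^*)+Q(V^+)-Q(E^*)\big]\le\tfrac{(1-\tau)\kappa}2\big(\|V-E^*\|_F^2-\|V^+-V\|_F^2\big)-\tfrac\kappa2\|V^+-E^*\|_F^2.$$
Our parameters satisfy $(1-\tau)\kappa-\Lambda\tau^2\ge\kappa/2$. Combining the two inequalities, with $\xi=\hat g-\nabla g(\tilde E)$, we obtain
$$\begin{aligned}\Phi^+&\le(1-\tau)\Phi+\tau\,\xi\bullet(E^*-V^+)-\tfrac\kappa4\|V^+-V\|_F^2\\&\le(1-\tau)\Phi+\tau\,\xi\bullet(E^*-V)+\tau^2\|\xi\|_F^2/\kappa.\end{aligned}$$
Now use (11), $\kappa\ge\lambda$ and $1/\lambda\ge p\rho2^{-p}$. Conditionally on the past,
$$\mathbb E\Phi^+\le(1-\tau)\Phi+\frac{2\tau}{p^7\lambda}.\tag{14}$$

Let $t^*$ be the first time at which $\Phi_t>p^3\rho$, and note that $2p\le\tau q\le3p$. By (14),
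$$\mathbb E\Phi_{\min\{q,t^*\}}\le2\rho+\frac6{p^6\lambda}\le3\rho.$$
Hence $t^*\le q$ has probability at most $3/p^3$. Iterating (14) also gives
$$\mathbb E\big[\Phi_q\mathbf 1_{t^*>q}\big]\le2\rho e^{-2p}+\frac2{p^7\lambda}\le\frac3{p^7\lambda}.$$
By Markov's inequality, the probability that $t^*>q$ and (12) fails is at most $6/p^3$. ∎

**Proposition 3.5** *Procedure AG takes $\tilde O(\rho)$ gradient steps. With probability at least $1-10/p^2$, its output $E_p=E(h)$ satisfies $S(u+h)\succ0$ and $D_\ell(u+h)\le\frac34\rho$.*

**Proof.** There are $pq$ steps. For the analysis, replace the estimate by the exact gradient whenever the event in Lemma 3.3 fails. This changes the run with probability at most $6pqe^{-q}\le p^{-2}$. By Lemma 3.4, all stages of the modified run are successful with probability at least $1-9/p^2$. It remains to derive (7) from their success.

By (12) and strong convexity, $\|E_j-E_j^*\|_F\le1/(p^2\lambda_j)$. The point $E_{j+1}^*$ is the image of $E_j$ under a proximal map of $f_j$ on $\mathcal K$. This map is nonexpansive and fixes $E_j^*$, so $\|E_{j+1}^*-E_j^*\|_F\le1/(p^2\lambda_j)$. Summing a geometric series gives
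$$\lambda_i\|E_p^*-E_{i-1}\|_F\le6/p^2\quad(2\le i\le p).$$
For $i=1$ the left side is at most $\lambda_1\rho=2/p$. Hence $\|\nabla Q_p(E_p^*)\|_F\le8/p$. The optimality of $E_p^*$ now yields
$$\nabla g(E_p^*)\bullet(E_p^*-E')\le16\rho/p\quad\text{for all }E'\in\mathcal K.$$

By (8) and (13), both $E_p$ and $E_p^*$ lie in $\mathcal U$. By (5) and Lemma 2.2, $\|\nabla g(0)\|_F\le2\rho$, and so $\|\nabla g(E_p^*)\|_F\le2\Lambda\rho$. Replacing $E_p^*$ by $E_p$ in the last display therefore changes its left side by at most
$$4\Lambda\rho\|E_p-E_p^*\|_F\le4\rho/p^2,$$
because $\lambda_p\ge\Lambda$. Thus (7) holds, and Lemma 3.1 applies. ∎

## 4 The Log-Barrier Algorithm

Fix an integer $r\in[1,n]$, and let $\theta=\frac12\sqrt{r/n}$.

### 4.1 Recentering, initialization and the algorithm

**Lemma 4.1** *Suppose that $\varphi_\ell$ has a minimizer and that $\delta_{\sigma\ell}(u)\le\frac14$, where $|1-\sigma|\le\theta$. Then a point $u'$ with $\delta_\ell(u')\le\frac14$ can be found with an expected number $O(\log2r)$ of Newton systems and $\tilde O(r)$ of gradient steps.*

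**Proof.** Lemma 2.3 and $N\le3n$ give $D_\ell(u)\le20r$. Start with $\rho=20r$. While $\rho\ge1$, compute the Newton system at the current point, move to the output of Procedure AG, and multiply $\rho$ by $\frac34$. There are $O(\log 2r)$ such rounds, and at most $p$. By Proposition 3.5, with probability at least $1-10/p\ge\frac12$, the last point has $D_\ell<1$.

In that case $\varphi_\ell$ is within $1$ of its minimum. By (2), a damped Newton step lowers it by more than $\frac1{40}$ as long as $\delta_\ell>\frac14$. So at most $40$ such steps produce $u'$.

If a Cholesky factorization fails, or if $40$ steps do not suffice, start again from $u$. Every attempt obeys the stated bounds, and the expected number of attempts is at most two. ∎

Let $\bar u$ be a given strictly feasible point of (D). Define
$$\bar S(u)=S(u)\oplus(c^T\bar u+1-c^Tu),\qquad\chi=\sup\{\operatorname{tr}(\bar S(\bar u)^{-1}\bar S(u)):\bar S(u)\succ0\}.$$
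If $\hat X$ is strictly primal feasible, then $\hat X\bullet S(u)$ differs from $c^Tu$ by a constant. Since $\mathcal B^*$ is injective, the set $\{u:\bar S(u)\succ0\}$ is bounded. Hence $2n+1\le\chi<\infty$. The algorithm does not need to know $\chi$.

**Lemma 4.2** *From $\bar u$ one can find $u^0$ and $0<\mu_0\le\chi$ with $\delta_{c/\mu_0}(u^0)\le\frac14$. This takes $O(\theta^{-1}\log\chi)$ applications of Lemma 4.1 and $O(\log2n)$ further Newton systems.*

**Proof.** We follow the usual auxiliary path [18]. Bars denote quantities formed with $\bar S$. Its Hessian differs from $H$ by a term of rank one, so all costs keep their order.

Choose $\ell$ so that $\nabla\bar\varphi_\ell(\bar u)=0$, that is, $\ell=\bar{\mathcal B}(\bar S(\bar u)^{-1})$. At any $u$ with $\bar S(u)=LL^T\succ0$,
$$(\ell^T\bar H(u)^{-1}\ell)^{1/2}\le\|L^T\bar S(\bar u)^{-1}L\|_F\le\chi.$$
Repeatedly divide $\ell$ by $1+\theta$ and recenter by Lemma 4.1. The minimizers exist because the domain is bounded. Stop when $(\ell^T\bar H(u)^{-1}\ell)^{1/2}\le\frac1{12}$, which happens after $O(\theta^{-1}\log\chi)$ updates. Then $\bar\delta_0(u)\le\frac13$. By (2), $O(\log2n)$ damped Newton steps give a point $u^0$ with $\bar\delta:=\bar\delta_0(u^0)\le1/(12\sqrt n)$.

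Put $\mu_0=c^T\bar u+1-c^Tu^0\le\chi$. The vector $v=\nabla\bar\varphi_0(u^0)$ equals $\nabla\varphi_{c/\mu_0}(u^0)$. With $E(h)$ formed from $S(u^0)$, we have for every $h$
$$|v^Th|\le\bar\delta\big(\|E(h)\|_F+|c^Th|/\mu_0\big)\le\bar\delta\big((1+\sqrt{2n})\|E(h)\|_F+|v^Th|\big).$$
Therefore $\delta_{c/\mu_0}(u^0)\le\bar\delta(1+\sqrt{2n})/(1-\bar\delta)\le\frac14$. ∎

**Log-Barrier (LB) Algorithm:**

Obtain $u^0$ and $\mu_0$ from Lemma 4.2. For $k=0,1,2,\dots$

1. Compute the primal estimate $X^k$ at $(u^k,\mu_k)$ from Lemma 2.4.
2. Set $\mu_{k+1}=(1-\theta)\mu_k$.
3. Use Lemma 4.1 to find $u^{k+1}$ with $\delta_{c/\mu_{k+1}}(u^{k+1})\le\frac14$.

### 4.2 Convergence and complexity of Algorithm LB

**Theorem 4.3** *Suppose that Assumptions 1 and 2 hold. Let $\bar u$ be strictly feasible for (D), and let $r\in[1,n]$ be an integer. With probability one, every iteration of Algorithm LB terminates, and:*

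*(a) $X^k$ and $u^k$ are strictly feasible for (P) and (D), and*
$$c^Tu^k-C\bullet X^k\le3n\chi\Big(1-\tfrac12\sqrt{r/n}\Big)^k;$$

*(b) both sequences are bounded, and all their accumulation points are optimal.*

*Moreover, for $0<\varepsilon<1$, reaching a gap of at most $\varepsilon$ takes in expectation*
$$\tilde O\big(\sqrt{n/r}\,\log(\chi/\varepsilon)\big)\ \text{Newton systems}\quad\text{and}\quad\tilde O\big(\sqrt{nr}\,\log(\chi/\varepsilon)\big)\ \text{gradient steps}.$$
*The expected number of arithmetic operations, including initialization, is*
$$\tilde O\Big(\Big[\sqrt{n/r}\;T_N+\sqrt{nr}\,\big(T_A+M^2+\mathrm{MM}(r)\big)\Big]\log\frac\chi\varepsilon\Big).\tag{15}$$

**Proof.** Termination and (a) follow from Lemmas 2.4, 4.1 and 4.2.

For (b), let $\hat X^k$ be the full matrix of Lemma 2.4. Feasibility gives $(\hat X^k-\hat X^0)\bullet(S(u^k)-S(u^0))=0$. Hence
$$\hat X^k\bullet S(u^0)+\hat X^0\bullet S(u^k)\le6n\mu_0.$$
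Since $S(u^0)$ and $\hat X^0$ are positive definite and $\mathcal B^*$ is injective, both sequences are bounded. Their accumulation points are feasible, and they are optimal by (a) and weak duality.

Finally, $\chi\ge2n+1$, so the initialization and the main loop together call Lemma 4.1 $O(\sqrt{n/r}\log(\chi/\varepsilon))$ times. Each call has expected cost $\tilde O(T_N+rT_G(r))$. This gives the stated counts and (15). ∎

Randomness affects only the cost and the particular points returned. Every returned pair is feasible and certifies its own gap.

## 5 Sparse Problems and Discussion

### 5.1 Gradient steps against Newton steps

For $r=1$, (15) is the classical bound up to logarithms. Increasing $r$ moves work from Newton systems to gradient steps. This pays off when the constraints are sparse. The matrix $C$ may be dense.

**Corollary 5.1** *Under the hypotheses of Theorem 4.3, suppose that $A_1,\dots,A_m$ have $O(M)$ nonzero entries in total. For a suitable $r$, Algorithm LB reaches a gap of at most $\varepsilon$ in an expected number*
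$$\sqrt n\,M^{\gamma+o(1)}\log(\chi/\varepsilon),\qquad\gamma=\max\{\omega-\alpha/2,\ 1+\omega/2\},$$
*of arithmetic operations.*

**Proof.** Let $B_1,\dots,B_M$ be the coefficient matrices of $\mathcal B^*$. The entry $H_{kl}=\operatorname{tr}(S^{-1}B_kS^{-1}B_l)$ is a sum with one term for each pair of nonzeros of $B_k$ and $B_l$. Once $S^{-1}$ is known, all entries take $O(M^2)$ operations. Thus $T_N=M^{\omega+o(1)}$ and $T_A=O(M^2)$.

Let $\beta=\min\{\alpha,\omega-2\}$ and $r=\min\{n,\lfloor M^\beta\rfloor\}$. Assumption 2 gives $M\le2n^2$, and $\beta<\frac12$, so $r=\Theta(M^\beta)$. Since $n\le M$ and $\beta\le\alpha$, we have $\mathrm{MM}(r)\le M^{2+o(1)}$. The bracket in (15) is therefore at most
$$\sqrt n\,\big(M^{\omega-\beta/2}+M^{2+\beta/2}\big)M^{o(1)}=\sqrt n\,M^{\gamma+o(1)}.\qquad∎$$

A gain over Newton-based path following remains without fast matrix multiplication. For the problems of Corollary 5.1 with $m=O(n)$, ordinary multiplication gives $T_N=O(n^3)$ and $\mathrm{MM}(r)=O(n^2r)$. The choice $r=\lceil\sqrt n\rceil$ then gives $\tilde O(n^{3.25})$ operations per digit, compared with $O(n^{3.5})$.

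### 5.2 Two graph relaxations

The test problems of [5] compute the Lovász theta number. For these problems, and for the maxcut relaxation, the dependence on $\chi$ can be removed.

**Corollary 5.2** *Let $0<\varepsilon<\frac12$. Strictly feasible primal and dual points with gap at most $\varepsilon$ can be found in an expected number of arithmetic operations bounded by:*

*(a) $\sqrt n\,(n+k)^{\gamma+o(1)}\log(1/\varepsilon)$, for the Lovász theta SDP of a graph with $n$ vertices and $k$ edges;*

*(b) $n^{\gamma+1/2+o(1)}\log(1/\varepsilon)$, for $\max\{C\bullet X:\operatorname{diag}(X)=e,\ X\succeq0\}$ with $\|C\|\le1$.*

**Proof.** Take $d=0$ and start with $z=-e$. Both problems have independent constraints with $O(M)$ nonzeros, so it suffices to exhibit strictly feasible points and bound $\chi$.

In (a), $C=ee^T$, and the constraints are $\operatorname{tr}X=1$ and $X_{ij}=0$ for each edge $ij$. Start with trace multiplier $n+2$ and all edge multipliers zero. Then $\bar S(\bar u)\succeq I$. The matrix $\hat X=I/n$ is strictly feasible, so $\operatorname{tr}S(u)=n(c^Tu-1)$. Where $\bar S(u)\succ0$ we thus have $1<c^Tu<n+3$, and $\chi=O(n^2)$.

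In (b), start with $y=3e$. Again $\bar S(\bar u)\succeq I$. Now $\hat X=I$ is strictly feasible, so $\operatorname{tr}S(u)=c^Tu-\operatorname{tr}C$. Where $\bar S(u)\succ0$ we have $-n<c^Tu<3n+1$, and $\chi=O(n)$.

Both claims now follow from Corollary 5.1. ∎

## 6 Concluding Remarks

Burer, Monteiro and Zhang expected gradient-based barrier methods to outperform Newton-based ones on large sparse problems. Theorem 4.3 and Corollary 5.1 prove an asymptotic form of this expectation for a method that combines the two. They require neither strict complementarity nor nondegeneracy.

The result has limits. Unlike the first-order method of [5], Algorithm LB stores an $M\times M$ matrix. The analysis is in exact real arithmetic, and we have not bounded the required precision. The hidden powers of $\log n$ are large, and we make no claim about practical speed. We also prove no rate for the potential reduction algorithm of [5].

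For sparse constraints, a natural next target is a cost per digit of order $M^\omega+\sqrt n\,M^2$. A first step would be to reduce the number of gradient steps in Proposition 3.5 from $\tilde O(\rho)$ to $\tilde O(\sqrt\rho)$.
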